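# Universal Sample Distortion Bounds for Compressed Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample distortion (SD) function $D(\delta)$ is the least mean squared error that any linear encoder and any decoder can attain at sampling ratio $\delta$. We determine it, up to universal constants, for the two standard wavelet models of compressed imaging. A new lower bound, expressed through the Gaussian denoising error, is first derived for every self-decomposable source. This class contains the heavy tailed generalized Gaussian distributions and allows dependent coefficients. The bound shows that an i.i.d. Gaussian matrix with Bayesian approximate message passing at ratio $K\delta$ has distortion at most $\frac{K}{K-1}D(\delta)$, for every $K>1$, and this constant is sharp. Optimized bandwise sampling has the same guarantee for any number of bands. The two-state Gaussian mixture model behaves differently. With $B$ bands, bandwise sampling can need almost $B$ times the optimal number of samples, which is the largest loss possible. A Gaussian matrix with weighted columns is always optimal within universal constants, and we characterize its performance to that accuracy by a single letter formula. Finally, the SD function of the exponential source is found exactly at infinitely many ratios, where a sparse deterministic encoder is optimal.

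## I. Introduction

When the statistics of a signal are known, the sensing matrix in compressed sensing (CS) can be designed for them. For images the usual design is block diagonal, with a separate sample budget for each wavelet band. We ask how far such designs are from the best possible linear encoder.

Guo and Davies [1] made the question precise through the sample distortion (SD) function. They proved that it is convex, and gave an entropy based bound (EBB) and a model based bound (MBB). For the generalized Gaussian distribution (GGD) and the two-state Gaussian mixture distribution (GMD), they then optimized the bandwise sample allocation for Gaussian encoders with the Bayesian approximate message passing (BAMP) decoder. As in the informative sensing of [2], the block diagonal form was assumed for tractability. Neither the cost of this assumption nor the size of the SD function itself was determined.

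Exact theory is available in two neighbouring settings. The threshold for vanishing distortion of discrete-continuous mixtures is the information dimension [3], and spatial coupling attains it [4]. However, the GGD and the GMD have information dimension one. At positive distortion, the replica formula is proved for Gaussian matrices [5], [6], but it places no limit on other matrices.

Converses for arbitrary matrices mostly concern sparse recovery [7]–[9]. For general priors, the closest result is that of Jalal, Karmalkar, Dimakis and Price [10]. They show that Gaussian measurements compete with any matrix, at the price of a factor of order $\log(1+\mathrm{SNR})$ in the number of samples. This factor is infinite for the noiseless measurements that define the SD function. For Gaussian priors, a constant factor comparison follows from the analysis of the randomized SVD [11]. Over the binary field, the best linear encoder for Bernoulli sources was identified only recently [12].

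### Main Contributions

We begin with a lower bound on the SD function of any self-decomposable source. It rests on one observation: although a noiseless measurement carries infinite information about such a source, it carries a bounded amount about the part of the source that is new at a given scale. The bound matches the state evolution of BAMP within universal constants. In particular,
$$\tfrac12 D_{\rm BAMP}(2\delta)\le D(\delta)\le D_{\rm BAMP}(\delta).$$
Thus no matrix design, with any decoder, gains more than 3 dB over a plain Gaussian matrix with twice the samples and an efficient decoder.

The second part of the paper treats the image models. For the GGD model with shape parameters at most one, the allocation of [1] is optimal among all linear encoders to the same accuracy. For the GMD model we show that no such guarantee holds for any bandwise scheme. The remedy is to superimpose the bands at different power levels, and we prove this to be optimal within universal constants.

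Finally, we show that the gap to the optimum need not vanish. For the exponential source we obtain exact values of the SD function, and BAMP misses them even with the zeroing procedure of [1].

Section II contains the framework and the new bound. Section III treats the image models, Section IV gives two examples, and Section V concludes. The longer proofs are in the appendices.

## II. Sample Distortion Framework

### A. Definitions

A *source* is a zero mean random vector $\mathbf x\in\mathbb R^d$ with $0<\mathbb E\|\mathbf x\|^2<\infty$. The signal $\mathbf x^N\in\mathbb R^n$, $n=Nd$, consists of $N$ independent copies. The case $d=1$ is the i.i.d. model. For an image, $\mathbf x$ may hold one wavelet quad-tree. We write $\operatorname{mmse}(\mathbf u|\mathbf w)=\mathbb E\|\mathbf u-\mathbb E[\mathbf u|\mathbf w]\|^2$, and logarithms are natural.

**Definition 1** (after [1]). The SD function is
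$$D(\delta)=\inf\Big\{\tfrac1n\operatorname{mmse}(\mathbf x^N|\boldsymbol\Phi\mathbf x^N):\ N\ge1,\ \boldsymbol\Phi\in\mathbb R^{m\times n},\ m\le\delta n\Big\}.$$

Our bounds use the Gaussian channel $\mathbf v_s=\sqrt s\,\mathbf x+\mathbf z$, where $\mathbf z$ always denotes independent standard Gaussian noise. Put
$$I_{\mathbf x}(s)=I(\mathbf x;\mathbf v_s),\qquad M_{\mathbf x}(s)=\operatorname{mmse}(\mathbf x|\mathbf v_s).$$
Both are additive over independent components. The function $M_{\mathbf x}$ is continuous and nonincreasing, and [13]
$$I_{\mathbf x}'(s)=\tfrac12M_{\mathbf x}(s),\qquad sM_{\mathbf x}(s)\le d.\tag{1}$$
Applying (1) conditionally on side information $\mathbf w$ gives
$$I(\mathbf x;\mathbf v_s|\mathbf w)\le\tfrac s2\operatorname{mmse}(\mathbf x|\mathbf w).\tag{2}$$
We also use the data processing bound, valid for any event $\mathcal E$,
$$\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2.\tag{3}$$

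### B. State Evolution for BAMP

We use the state evolution theorem [14] in the form of [15, Theorem 1 and Section 7]. Let $\boldsymbol\Phi$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $m/n\to\delta>0$. Run AMP with bounded Lipschitz denoisers $f_k:\mathbb R^d\to\mathbb R^d$, applied to each copy. After $k$ steps the squared error per coordinate converges in probability to $D_k$, where $D_0=\mathbb E\|\mathbf x\|^2/d$ and
$$D_{k+1}=\tfrac1d\,\mathbb E\big\|f_k(\mathbf x+\sqrt{D_k/\delta}\,\mathbf z)-\mathbf x\big\|^2 .$$
As the denoisers are bounded, the error also converges in mean. Such denoisers approximate the posterior mean in $L^2$, so every iterate of
$$D_{k+1}=\tfrac1dM_{\mathbf x}(\delta/D_k)\tag{4}$$
can be approached. The sequence (4) is nonincreasing, and we call its limit $D_{\rm BAMP}(\delta)$. This limit is zero or a fixed point of (4), and $D(\delta)\le D_{\rm BAMP}(\delta)$.

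### C. Denoising Based Bound

**Definition 2** [16]. A random vector $\mathbf x$ is *self-decomposable* if, for every $c\in(0,1)$, it has the law of $c\mathbf x'+\mathbf r$, where $\mathbf x'$ is a copy of $\mathbf x$ and $\mathbf r$ is independent of $\mathbf x'$.

The GGD, with density proportional to $\exp(-|x/a|^\alpha)$, is self-decomposable for $0<\alpha\le1$ and for $\alpha=2$ [17]. This covers the range $0.3\le\alpha\le1$ used for images in [1]. The gamma laws [16] and the Student laws [18] are further examples. The class is closed under affine maps and under concatenation of independent vectors.

The following monotonicity is the only consequence of the definition that we need.

**Lemma 1.** *Let $\mathbf x$ be a self-decomposable source. For a matrix $\mathbf H$ put $g(\mathbf H)=\operatorname{mmse}(\mathbf{Hx}|\mathbf{Hx}+\mathbf z)$. Appending rows to $\mathbf H$ cannot decrease $g$.*

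*Proof.* Write $\mathbf x=c\mathbf x'+\mathbf r$. Then
$$I(\mathbf r;\mathbf{Hx}+\mathbf z)=h(\mathbf{Hx}+\mathbf z)-h(c\mathbf{Hx}'+\mathbf z)=I_{\mathbf{Hx}}(1)-I_{\mathbf{Hx}}(c^2).$$
Appending rows adds observations, so the left side cannot decrease. Divide by $1-c^2$ and let $c\uparrow1$. By (1), the right side then tends to $g(\mathbf H)/2$. ∎

Appending $\sqrt{s'-s}\,\mathbf I$ to $\sqrt s\,\mathbf I$ shows that $sM_{\mathbf x}(s)$ is nondecreasing in $s$. Appending an encoder gives the new bound.

**Theorem 1.** *Let $\mathbf x$ be a self-decomposable source. For every matrix $\boldsymbol\Phi$ with $m$ rows and every $s>0$,*
$$\operatorname{mmse}(\mathbf x|\boldsymbol\Phi\mathbf x)\ge M_{\mathbf x}(s)-\frac ms .$$
*Consequently*
$$D(\delta)\ge\sup_{s>0}\Big\{\frac{M_{\mathbf x}(s)}d-\frac\delta s\Big\}.\tag{5}$$

*Proof.* Let $\mathbf y_\rho=\sqrt\rho\,\boldsymbol\Phi\mathbf x+\mathbf z'$, and append $\sqrt\rho\,\boldsymbol\Phi$ to $\sqrt s\,\mathbf I$. Lemma 1 gives
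$$\begin{aligned}sM_{\mathbf x}(s)&\le s\operatorname{mmse}(\mathbf x|\mathbf v_s,\mathbf y_\rho)+\operatorname{mmse}(\sqrt\rho\,\boldsymbol\Phi\mathbf x|\mathbf v_s,\mathbf y_\rho)\\&\le s\operatorname{mmse}(\mathbf x|\mathbf y_\rho)+m,\end{aligned}$$
because $\mathbf y_\rho$ itself estimates $\sqrt\rho\,\boldsymbol\Phi\mathbf x$ with error $m$.

For bounded continuous $f$, the error of the estimate $f(\mathbf y_\rho/\sqrt\rho)$ tends to that of $f(\boldsymbol\Phi\mathbf x)$ as $\rho\to\infty$. Such functions are dense in $L^2$, so $\limsup_\rho\operatorname{mmse}(\mathbf x|\mathbf y_\rho)\le\operatorname{mmse}(\mathbf x|\boldsymbol\Phi\mathbf x)$. This proves the first claim. Applying it to $\mathbf x^N$ gives (5). ∎

### D. Near Optimality Property

Evaluating (5) at a fixed point of (4) yields the first main result.

**Theorem 2.** *For every self-decomposable source, every $\delta>0$ and every $K>1$,*
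$$\Big(1-\frac1K\Big)D_{\rm BAMP}(K\delta)\le D(\delta)\le D_{\rm BAMP}(\delta).\tag{6}$$
*For no $K$ can the factor $1-1/K$ be increased over this class.*

*Proof.* The upper bound was noted in Section II-B. Let $E=D_{\rm BAMP}(K\delta)$, which we may assume positive, and take $s=K\delta/E$. Then $M_{\mathbf x}(s)/d=E$ and $\delta/s=E/K$, so (5) gives the lower bound.

For sharpness, let $\mathbf x$ have independent Gaussian coordinates, one of variance $T$ and $d-1$ of variance 1. Take $d>K$ and $\delta=1/d$. Measuring the first coordinate gives $D(\delta)\le1$. The fixed point at ratio $K\delta$ satisfies
$$\frac{sT}{1+sT}+\frac{(d-1)s}{1+s}=K,\qquad E=\frac K{ds}.$$
Letting $T\to\infty$ and then $d\to\infty$ gives $E\to K/(K-1)$. ∎

When the reconstruction is accurate, almost no extra samples are needed. If the best encoder attains relative distortion $\varepsilon>0$, then BAMP attains relative distortion $\varepsilon+\sqrt\varepsilon$ with only $1+\sqrt\varepsilon$ times as many samples.

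The constant $K/(K-1)$ is the large system form of the factor in [11, Theorem 10.5], which corresponds to Gaussian sources and linear decoding. Theorem 2 shows that it survives for heavy tailed sources and nonlinear decoding.

## III. Sample Distortion Function for Statistical Image Models

Split $\mathbf x$ into independent bands $\mathbf x_1,\dots,\mathbf x_B$ of sizes $d_1,\dots,d_B$. Let $D_{\rm band}$ be the infimum in Definition 1 over block diagonal encoders, with one arbitrary block for each band. For every source,
$$D_{\rm band}(B\delta)\le D(\delta).\tag{7}$$
Indeed, the $B$ column blocks of any encoder can be applied separately and their outputs added by the decoder. The question is whether the factor $B$ is needed.

### A. Bandwise Sampling for the GGD Model

Let $D_{\rm SA}(\delta)$ be the infimum of $\sum_j(d_j/d)D_{{\rm BAMP},j}(\delta_j)$ over allocations with $\sum_jd_j\delta_j\le d\delta$. Here $D_{{\rm BAMP},j}$ refers to band $j$ alone. The reverse water-filling of [1] minimizes the same sum after convexifying each term, so it does at least this well.

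**Theorem 3.** *If every band is self-decomposable, then for all $\delta>0$ and $K>1$,*
$$D_{\rm SA}(K\delta)\le\frac K{K-1}D(\delta).$$

*Proof.* Fix $K'\in(1,K)$. Run (4) for the whole source at ratio $K'\delta$, and put $s_k=K'\delta/D_k$. Then $s_kM_{\mathbf x}(s_k)/d=K'\delta D_{k+1}/D_k\le K'\delta$. Hence the allocation
$$\delta_j=s_kM_{\mathbf x_j}(s_k)/d_j+(K-K')\delta$$
is within the budget $K\delta$.

Let $E_j=D_{{\rm BAMP},j}(\delta_j)$. If $E_j>0$, then $s=\delta_j/E_j$ satisfies $sM_{\mathbf x_j}(s)=d_j\delta_j>s_kM_{\mathbf x_j}(s_k)$. Since $sM_{\mathbf x_j}(s)$ is nondecreasing, $s>s_k$. So $d_jE_j\le M_{\mathbf x_j}(s_k)$ in all cases, and summing gives $D_{\rm SA}(K\delta)\le D_{k+1}$. Let $k\to\infty$, apply Theorem 2, and let $K'\uparrow K$. ∎

The theorem covers a Gaussian scaling band together with any number of GGD bands, with any variances and any shapes $\alpha_j\le1$. In particular, mixing the bands cannot improve the polynomial rate at which the error decays with the number of samples.

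### B. Weighted Sampling for the GMD Model

In the GMD model the coordinates are independent and have the form
$$x_i=\sigma_iz_i+a_i\omega_iz_i',\qquad \sigma_i>0,\quad a_i\ge0 .$$
Here $z_i,z_i'$ are standard Gaussian, the hidden state $\omega_i$ is Bernoulli($\lambda_i$), and all are independent. The small and large variances are $\sigma_i^2$ and $\sigma_i^2+a_i^2$.

Let $D_{\rm W}$ be the infimum in Definition 1 over encoders $\mathbf{GW}$, where $\mathbf W$ is diagonal, $\mathbf G$ is i.i.d. Gaussian, and the error is averaged over $\mathbf G$. Zero weights reproduce the zeroing procedure of [1]. To describe $D_{\rm W}$ we introduce the single letter *multiscale function*
$$\begin{aligned}D_{\rm MS}(\delta)=\inf\ &\frac1d\sum_{i=1}^d\mathbb E\,M_{x_i}(s_i)\\ \text{s.t. }\ &\frac1d\sum_{i=1}^d\mathbb E\big[I_{x_i}(s_i)-I_{x_i}(s_i/t)\big]\le\delta\big(1+\tfrac12\log t\big)\quad\text{for all }t\ge1.\end{aligned}\tag{8}$$
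The infimum is over random variables $s_i\ge0$ that take finitely many values with rational probabilities. They represent the squared column weights. The constraint requires the information in each range of scales to fit into the samples.

**Theorem 4.** *There is an absolute constant $C$ such that, for every GMD model and every $\delta>0$,*
$$D(C\delta)\le D_{\rm W}(C\delta)\le D_{\rm MS}(\delta)\le2D(\delta/C).$$

The proof is in Appendix B. The constant does not depend on the number of bands, the activity rates or the variances.

The constraint in (8) is imposed after summing over the bands. If different bands need their samples at different values of $t$, they can share them. The next result shows that the sharing can be almost complete, so (7) is sharp.

**Theorem 5.** *For every $B\ge2$, $\varepsilon\in(0,1)$ and $\Gamma>0$, there are a GMD model with $B$ bands, each i.i.d., and a ratio $\delta$ such that*
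$$D_{\rm band}\big((1-\varepsilon)B\delta\big)>\Gamma\,D_{\rm W}(\delta).$$

The proof is in Appendix C. The mechanism is the advantage of superposition over time sharing [19], and column weights play a related role in sparse superposition codes [20]. The bands in the construction have widely different ratios of large to small variance. We make no claim about the size of the loss for fitted image statistics.

### C. Incorporating Tree Structure

Theorems 1 and 2 do not assume independent coordinates. Attach an independent gamma variable to each node of a wavelet tree. Let $\tau_k$ be a nonnegative linear combination of the variables on the path from the root to node $k$, and set $x_k=\sqrt{\tau_k}\,z_k$. Large coefficients then persist across scale.

This source is self-decomposable. Decomposing each gamma variable gives $\boldsymbol\tau=c^2\boldsymbol\tau'+\boldsymbol\rho$ in law, with $\boldsymbol\rho\ge0$ independent of $\boldsymbol\tau'$. So $\mathbf x$ has the law of $(c\sqrt{\tau_k'}\,z_k+\sqrt{\rho_k}\,z_k')_k$. Hence (6) holds for BAMP with the denoiser that acts on whole trees.

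## IV. Examples

### A. A Highly Compressible Source

The bound (5) does not replace the EBB, which is exact for i.i.d. Gaussian sources. For compressible sources, however, it can exceed both earlier bounds by an unbounded factor.

Let $x=\sqrt\tau\,z$, where $\tau$ is gamma with unit scale and shape $\nu\to0$, so that $x$ has variance $\nu$. The events $\{|x|\le\frac12\}$ and $\{\frac32\le x\le2\}$ have probabilities at least $\frac12$ and $c_0\nu$, for an absolute $c_0>0$. Let $P_0,P_1$ be the corresponding conditional laws of $v_s$, with $s=\frac1{10}\log(1/\nu)$. By convexity, $\mathrm{KL}(P_1\|P_0)\le4s$. So by (3), no estimate $\hat x$ has both $P_1(\hat x>1)\ge\frac12$ and $P_0(\hat x>1)\le\nu$.

It follows that $M_x(s)\ge c_1\nu$ for an absolute $c_1>0$, and (5) gives
$$D(\delta)\ge\tfrac12c_1\nu\quad\text{at}\quad\delta=\tfrac1{20}c_1\nu\log(1/\nu).$$
The MBB equals $\mathbb E[\tau;\tau\le c]$, where $\Pr(\tau>c)=\delta$. Here $c\to0$, so the MBB is $o(\nu)$. The EBB is exponentially small in $1/\nu$, because $h(x)\le-1/(2\nu)+O(\log(1/\nu))$.

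### B. The Exponential Source

Let the coordinates be i.i.d. with density $e^{-x}$ on $x\ge0$. Centering has no effect on distortion, so we omit it.

**Theorem 6.** *For this source, $D(\delta)\ge(1-\delta)^2$ on $[0,1]$, and*
$$D(1-1/r)=1/r^2,\qquad r=1,2,\dots$$
*The convex envelope of $D_{\rm BAMP}$ is strictly larger than $(1-\delta)^2$ on $(0,1)$.*

The proof is in Appendix D. The optimal encoder divides the signal into blocks of length $r$ and measures the $r-1$ successive differences in each block.

## V. Conclusion

We have characterized the SD function, within universal constants, for both of the bandwise independent image models of [1]. For self-decomposable sources, including the heavy tailed GGD, Gaussian sampling with BAMP is within a factor of two of the best linear encoder in both samples and distortion. For the GMD, bandwise sampling can lose a factor approaching the number of bands, while weighted Gaussian sampling loses only a constant. That constant is large, and the decoder in its proof is an exhaustive search. We have not settled whether Theorem 4 extends to all Gaussian scale mixtures, or to the GMD with hidden Markov states.

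## Appendix A: Two Lemmas

Write $J_{\mathbf u}(t)=I_{\mathbf u}(1)-I_{\mathbf u}(1/t)$ for $t\ge1$. Integrating (1) over $[s/2,s]$ gives
$$M_{\mathbf u}(s)\le\frac4sJ_{\mathbf u}(2/s),\qquad0<s\le1.\tag{9}$$
The first lemma uses the compression based decoder of [21], with competing codewords counted separately at each distance.

**Lemma 2.** *For $A\ge1$ and $\kappa>1$ there is $C_0=C_0(A,\kappa)\ge1$ with the following property. Suppose that a source $\mathbf u$ and a number $\mu>0$ satisfy*
$$J_{\mathbf u}(t)\le\mu\big(A+\tfrac12\log t\big)\quad\text{for all }t\ge1 .$$
*Fix $s>0$, and sample $\mathbf u^N$ with an i.i.d. Gaussian matrix having $\lceil\kappa\mu N\rceil+\lceil C_0s\mu N\rceil$ rows. Then the minimum mean squared error of coordinate $i$, averaged over the copies and the matrix, has upper limit at most $\operatorname{mmse}(u_i|\sqrt s\,\mathbf u+\mathbf z)$ as $N\to\infty$.*

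*Proof.* "With high probability" means with probability tending to one as $N\to\infty$.

*Step 1: a codebook.* By (9), $M_{\mathbf u}(1)<6A\mu$. Apply Shannon's source coding theorem [22] with the test channel $\mathbf u\to\mathbb E[\mathbf u|\mathbf u+\mathbf z]$. It gives codebooks $\mathcal C$ with $\log|\mathcal C|\le N(I_{\mathbf u}(1)+\mu)$ such that, with high probability, some codeword is within squared distance $6A\mu N$ of $\mathbf u^N$.

*Step 2: counting nearby codewords.* Let $p_\eta$ be the density of $\mathbf v=\sqrt\eta\,\mathbf u+\mathbf z$, and let $\varphi$ be the standard Gaussian density. Define $j_\eta(\mathbf u)=\mathrm{KL}(\mathcal N(\sqrt\eta\,\mathbf u,\mathbf I)\|p_\eta)\ge0$, which has mean $I_{\mathbf u}(\eta)$. For fixed $\mathbf c$,
$$j_\eta(\mathbf u)-\tfrac\eta2\|\mathbf u-\mathbf c\|^2=\mathbb E\Big[\log\frac{\varphi(\mathbf v-\sqrt\eta\,\mathbf c)}{p_\eta(\mathbf v)}\,\Big|\,\mathbf u\Big].$$
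By Jensen's inequality, the exponential of the left side has mean at most one.

Let $\mathcal T$ be the event that, for every $\eta=2^{-k}$ with $k\ge1$, the sum of $j_\eta$ over the copies is at least $N(I_{\mathbf u}(\eta)-\mu)$. Since $I_{\mathbf u}(\eta)\to0$, only finitely many of these conditions are nontrivial. So $\mathcal T$ holds with high probability. Markov's inequality at $\eta=2^{-k}$ now gives
$$\mathbb E\Big[\mathbf 1_{\mathcal T}\,\#\{\mathbf c\in\mathcal C:\|\mathbf u^N-\mathbf c\|^2\le2^k\mu N\}\Big]\le e^{N(J_{\mathbf u}(2^k)+5\mu/2)}\le(2^ke^{2A+5})^{\mu N/2}.$$

*Step 3: a coarse estimate.* Let $\mathbf G$ consist of the first $m_1=\lceil\kappa\mu N\rceil$ rows, with $\mathcal N(0,1)$ entries. Let $\hat{\mathbf c}$ minimize $\|\mathbf G(\mathbf u^N-\mathbf c)\|^2$ over $\mathcal C$. With high probability the minimum is at most $12A\mu Nm_1$.

Recall that $\Pr(\chi^2_m\le qm)\le(eq)^{m/2}$. A codeword at squared distance above $2^{k-1}\mu N$ therefore meets this threshold with probability at most $(24eA2^{-k})^{m_1/2}$. Choose an integer $k_0\ge1$ with $2^{-(\kappa-1)k_0}e^{2A+5}(24eA)^\kappa\le1$. By Step 2, the probability that $\mathcal T$ holds and some codeword beyond squared distance $2^{k_0}\mu N$ meets the threshold is at most
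$$\sum_{k>k_0}2^{-(\kappa-1)(k-k_0)\mu N/2}\to0 .$$
So $\mathbf e=\mathbf u^N-\hat{\mathbf c}$ satisfies $\|\mathbf e\|^2\le2^{k_0}\mu N$ with high probability.

*Step 4: simulating the Gaussian channel.* Put $C_0=2^{k_0+1}$, and let $\mathbf G'$ consist of the remaining $m_2=\lceil C_0s\mu N\rceil$ rows. The decoder knows $\mathbf G'\mathbf e$, and hence also
$$\mathbf w=\hat{\mathbf c}+\mathbf G'^{T}\mathbf G'\mathbf e/m_2,\qquad\tau=\|\mathbf G'\mathbf e\|/m_2 .$$
Split the rows of $\mathbf G'$ along $\mathbf e$ and orthogonally to it, and let $\mathbf P$ project onto $\mathbf e$. This gives
$$\mathbf w=\mathbf u^N+\tau\mathbf z+\boldsymbol\xi,\qquad\boldsymbol\xi=(\chi^2_{m_2}/m_2-1)\mathbf e-\tau\mathbf{Pz},$$
where $\mathbf z$ is standard Gaussian and independent of $(\mathbf u^N,\mathbf e,\tau)$. By Step 3, $\|\boldsymbol\xi\|^2/N\to0$ in probability, and $\tau^2\le1/s$ with high probability.

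The decoder adds independent Gaussian noise of variance $(1/s-\tau^2)_+$ and applies a bounded Lipschitz $f$ to each copy. Its average error in coordinate $i$ tends to $\mathbb E(f_i(\mathbf u+\mathbf z/\sqrt s)-u_i)^2$. The posterior mean decoder does at least as well, and we take the infimum over $f$. ∎

The second lemma locates the scale at which a hidden state becomes visible.

**Lemma 3.** *Let $u=\sqrt\ell\,z+\sqrt b\,\omega z'$, where $0\le\ell\le1$, $b>0$ and $\omega$ is Bernoulli($\lambda$) with $\lambda>0$. Put $\Lambda=\log(e/\lambda)$ and $\gamma=b/\Lambda$. For $t\ge1$, let $v_{1/t}$ be the output of the Gaussian channel with input $u$. Then*
$$H(\omega|v_{1/t})\le\lambda\Lambda\min\{1,6(t/\gamma)^{1/8}\},\tag{10}$$
$$J_u(t)\le H(\omega|v_{1/t})+\tfrac\lambda2\log t+\tfrac\ell2 .\tag{11}$$

*Proof.* The binary entropy of $p$ is at most $p\log(e/p)$, which increases on $[0,1]$. So for (10) we may assume $\rho=\gamma/t\ge6^8$.

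Declare $\omega=1$ when $v_{1/t}^2\ge4\Lambda\sqrt\rho$. Given $\omega=0$, the output has variance at most 2, and the test errs with probability at most $e^{-\Lambda\sqrt\rho}\le\lambda\rho^{-1/4}$. Given $\omega=1$, the variance is at least $\rho\Lambda$, and the test errs with probability at most $2\rho^{-1/4}$. The total error is at most $3\lambda\rho^{-1/4}$, so Fano's inequality gives
$$H(\omega|v_{1/t})\le3\lambda\rho^{-1/4}\big(\Lambda+\tfrac14\log\rho\big)\le6\lambda\Lambda\rho^{-1/8}.$$

For (11), write $I_u(s)=I(\omega;v_s)+I(u;v_s|\omega)$. Between $s=1/t$ and $s=1$ the first term grows by at most $H(\omega|v_{1/t})$. The conditional information grows by at most $\frac12\log t$ when $\omega=1$, and by at most $\ell/2$ when $\omega=0$. ∎

## Appendix B: Proof of Theorem 4

The first inequality is immediate. For the second, take weights feasible in (8), and realize their distributions exactly on some number $N_0$ of copies of $\mathbf x$. Multiply each coordinate by the square root of its weight, and call the result $\mathbf u$. Lemma 2 applies with $\mu=\delta N_0d$, $A=1$, $\kappa=2$ and $s=1$. Estimating the coordinates of zero weight by zero, we obtain $D_{\rm W}((3+C_0)\delta)\le D_{\rm MS}(\delta)$.

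For the last inequality, fix an encoder $\boldsymbol\Phi$ of rank $m\ge1$ on $n$ coordinates. (If $m=0$, zero weights suffice.) Let $\mathbf y$ be its output and $E_i=\operatorname{mmse}(x_i|\mathbf y)$. We construct numbers $s_i$ with $M_{x_i}(s_i)\le2E_i$, up to an arbitrarily small additive term, and
$$\sum_{i=1}^n\big[I_{x_i}(s_i)-I_{x_i}(s_i/t)\big]\le11000\,m\big(1+\tfrac12\log t\big)\quad\text{for all }t\ge1.\tag{12}$$
Their empirical distributions over the copies then show that $D_{\rm MS}(11000\,\delta)\le2D(\delta)$.

These claims are unchanged by rescaling coordinates, so assume $\sigma_i=1$. Take the rows of $\boldsymbol\Phi$ orthonormal. Its columns $\boldsymbol\phi_i$ then have squared norms $\ell_i$ with $\sum_i\ell_i=m$.

*Step 1: the weights.* There are three classes of coordinates.

- If $\ell_i\ge1/25$, take $s_i$ arbitrarily large. There are at most $25m$ such coordinates. By (1), each contributes at most $\frac12\log t$ to (12).
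- If $\ell_i<1/25$ and $E_i\ge\frac12\operatorname{Var}x_i$, take $s_i=0$.
- Let $\mathcal A$ be the set of remaining coordinates, and take $s_i=2\ell_i$ on $\mathcal A$.

Write $\zeta_j=\omega_jz_j'$. For $i\in\mathcal A$, revealing all $\zeta_j$ with $j\ne i$ reduces $\mathbf y$ to $x_i\boldsymbol\phi_i$ plus Gaussian noise of covariance $\mathbf I-\boldsymbol\phi_i\boldsymbol\phi_i^T$. This is a scalar Gaussian channel of SNR $\ell_i/(1-\ell_i)\le s_i$. Hence $M_{x_i}(s_i)\le E_i$, and the distortion claim holds in all three classes.

*Step 2: few coordinates of $\mathcal A$ are active.* Let $i\in\mathcal A$. Since $\mathbf y$ is a function of $\boldsymbol\Phi\mathbf z$ and $\boldsymbol\zeta$, we have $\|\mathbb E[z_i|\mathbf y]\|_{L^2}\le\sqrt{\ell_i}<1/5$. Using $\operatorname{Var}x_i=1+\lambda_ia_i^2\ge1$, we get
$$a_i\|\mathbb E[\zeta_i|\mathbf y]\|_{L^2}\ge\sqrt{\tfrac12\operatorname{Var}x_i}-\tfrac15\ge\tfrac12\sqrt{\operatorname{Var}x_i}.$$
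Thus $a_i,\lambda_i,\ell_i>0$ and
$$\mathbb E\big(\mathbb E[\zeta_i|\mathbf y]^2\big)\ge\lambda_i/4.\tag{13}$$
Given $\boldsymbol\omega$, the vector $\mathbf y$ is a rank $m$ linear function of the standard Gaussian vector $(\mathbf z,\mathbf z')$. So $\sum_i\mathbb E(\mathbb E[\zeta_i|\mathbf y,\boldsymbol\omega]^2)\le m$. Jensen's inequality and (13) give
$$\sum_{i\in\mathcal A}\lambda_i\le4m.\tag{14}$$

*Step 3: the samples reveal the hidden states.* For $i\in\mathcal A$ let $p_i=\Pr(\omega_i=1|\mathbf y)$. By (13) and two applications of the Cauchy–Schwarz inequality,
$$\lambda_i/4\le\mathbb E[p_i\zeta_i^2]\le\lambda_i\big(3\,\mathbb E[p_i^2|\omega_i=1]\big)^{1/2}.$$
Given $\omega_i=1$, the event $\{p_i\ge1/10\}$ therefore has probability at least $\frac1{48}-\frac1{100}\ge\frac1{100}$. Its unconditional probability is at most $10\lambda_i$. By (3),
$$I(\omega_i;\mathbf y)\ge\lambda_i\,\mathrm{KL}(P_{\mathbf y|\omega_i=1}\|P_{\mathbf y})\ge\lambda_i\Big(\frac1{100}\log\frac1{10\lambda_i}-\log2\Big).$$
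With $\Lambda_i=\log(e/\lambda_i)$, this yields
$$\lambda_i\Lambda_i\le100\,I(\omega_i;\mathbf y)+73\lambda_i.\tag{15}$$

*Step 4: a capacity bound at every scale.* Put $b_i=s_ia_i^2$ and $\gamma_i=b_i/\Lambda_i$. As in [7], we treat the small components as channel noise. For any $S\subseteq\mathcal A$, independence and the Gaussian capacity bound give
$$\sum_{i\in S}I(\omega_i;\mathbf y)\le I(\boldsymbol\zeta_S;\mathbf y|\boldsymbol\zeta_{S^c})\le\frac m2\log\Big(1+\frac1m\sum_{i\in S}\lambda_ib_i\Big).$$
For $t\ge1$ take $S=\{i\in\mathcal A:\gamma_i\le t\}$, and let $\psi(t)=\frac1m\sum_{i\in S}\lambda_i\Lambda_i$. By (14) and (15),
$$\psi(t)\le50\log(1+t\psi(t))+292 .$$
Since $50\log(1+\psi)\le\psi/2+181$, we conclude that $\psi(t)\le100\log t+1000$. Consequently
$$\sum_{i\in\mathcal A}\lambda_i\Lambda_i\min\{1,(t/\gamma_i)^{1/8}\}=m\int_0^1\psi(tw^{-8})\,dw\le m(100\log t+1800).$$

Apply Lemma 3 to $\sqrt{s_i}\,x_i$ for each $i\in\mathcal A$, use (14), and add the first class. The left side of (12) is at most
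$$6m(100\log t+1800)+2m\log t+m+\tfrac{25}2m\log t,$$
which proves (12). ∎

## Appendix C: Proof of Theorem 5

Fix a small $\theta>0$ and a large $L$, and put $L_j=L\theta^{-j}$ for $j=1,\dots,B$. Let $\mathbf u_j$ have $q$ i.i.d. coordinates of the form in Lemma 3, with parameters determined by
$$\ell=1/q,\qquad q\lambda_j\Lambda_j=L_j,\qquad q\lambda_jb_j=e^{2L_j}.$$
Then $\gamma_j=e^{2L_j}/L_j$. As $q\to\infty$ we have $q\lambda_j=L_j/\Lambda_j\to0$, so we can fix $q$ with $\sum_jq\lambda_j\le\theta$. The source has independent bands $\mathbf x_j=e^{-L_j}\mathbf u_j$, and $d=Bq$.

*Weighted sampling.* Weight band $j$ by $e^{L_j}$, so that the Gaussian matrix acts on copies of $\mathbf u=(\mathbf u_1,\dots,\mathbf u_B)$. By Lemma 3,
$$J_{\mathbf u_j}(t)\le L_j\min\{1,6(t/\gamma_j)^{1/8}\}+\tfrac12q\lambda_j\log t+\tfrac12 .$$
If $\frac12\log t\le(1-\theta)L_j$, the first term is at most $6L_j^{9/8}e^{-\theta L_j/4}$, which is below $\frac12$ for large $L$. The other $L_j$ form a geometric sequence with sum at most $\frac12(1-\theta)^{-2}\log t$. Hence
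$$J_{\mathbf u}(t)\le\mu\big(B+\tfrac12\log t\big),\qquad\mu=(1-\theta)^{-2}+\theta .$$
Apply Lemma 2 with $A=B$, $\kappa=1+\theta$ and $s=\theta/C_0$. At the ratio $\delta=(1+3\theta)\mu/d$ we obtain, using (9),
$$d\,D_{\rm W}(\delta)\le e^{-2L}M_{\mathbf u}(s)\le C_1e^{-2L},\tag{16}$$
where $C_1$ depends only on $B$ and $\theta$.

*Bandwise sampling.* Consider a block diagonal encoder on $N$ copies with at most $(1-\theta)BN$ rows. Some band $j$ receives at most $(1-\theta)N$ rows, which we may take orthonormal. Let $\mathbf y$ be their output and $\boldsymbol\omega$ the hidden states of this band. The other outputs are independent of the band. The capacity bound gives
$$I(\boldsymbol\omega;\mathbf y)\le\tfrac12(1-\theta)N\log(1+e^{2L_j})\le N\big((1-\theta)L_j+1\big).$$

Take $t=(\theta/24)^8\gamma_j$, which is at least 1 for large $L$, and let $\mathbf v=\mathbf u_j^N/\sqrt t+\mathbf z$. Each hidden state has entropy at least $\lambda_j\Lambda_j-\lambda_j$. So (10) gives
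$$I(\boldsymbol\omega;\mathbf v)\ge N\big((1-\theta/4)L_j-1\big).$$
On the other hand, by (2),
$$I(\boldsymbol\omega;\mathbf v)\le I(\boldsymbol\omega;\mathbf y)+I(\mathbf u_j^N;\mathbf v|\mathbf y)\le I(\boldsymbol\omega;\mathbf y)+\frac{\operatorname{mmse}(\mathbf u_j^N|\mathbf y)}{2t}.$$
For $\theta L\ge8$, these three bounds imply $\operatorname{mmse}(\mathbf u_j^N|\mathbf y)\ge N\theta tL_j$. Multiplying by $e^{-2L_j}/N$ gives
$$d\,D_{\rm band}\big((1-\theta)B/d\big)\ge\theta(\theta/24)^8.\tag{17}$$

Choose $\theta$ so that $(1-\varepsilon)(1+3\theta)\mu\le1-\theta$. Then choose $L$ so large that the right side of (17) exceeds $\Gamma$ times that of (16). ∎

## Appendix D: Proof of Theorem 6

We use a classical identity [23]. If $\xi\ge0$ has a density and finite variance, and $e(t)=\mathbb E[\xi-t|\xi>t]$ is its mean residual life, then
$$\operatorname{Var}\xi=\mathbb E\,e(\xi)^2.\tag{18}$$

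*Lower bound.* Let $\boldsymbol\Phi$ have full row rank $m$, with $0<m<n$, and columns $\boldsymbol\phi_i$. Let $p$ be the density of its output $\mathbf y$, and let $\hat{\mathbf x}(\mathbf y)$ be the posterior mean. Coordinates that vanish on $\ker\boldsymbol\Phi$ are recovered exactly, and we omit them from the sums below.

For any other $i$, the columns other than $\boldsymbol\phi_i$ span $\mathbb R^m$. So $\mathbf y^{(i)}=\mathbf y-x_i\boldsymbol\phi_i$ has a log-concave density $q_i$, which is continuous almost everywhere. The posterior density of $x_i$ is
$$\pi_i(t|\mathbf y)=e^{-t}q_i(\mathbf y-t\boldsymbol\phi_i)/p(\mathbf y),\qquad t>0 .$$
Shifting the variable of integration shows that its mean residual life at $t$ is $\hat x_i(\mathbf y-t\boldsymbol\phi_i)$. By (18),
$$\operatorname{mmse}(x_i|\mathbf y)=\mathbb E\,\hat x_i(\mathbf y^{(i)})^2.\tag{19}$$

The joint posterior has a density $f\propto e^{-(x_1+\dots+x_n)}$ on the polyhedron $\{\mathbf x\ge0:\boldsymbol\Phi\mathbf x=\mathbf y\}$, which has dimension $n-m$. Apply the divergence theorem there to the tangent field $(\mathbf x-\hat{\mathbf x})f$. Since $\nabla\log f$ is constant and $\mathbf x-\hat{\mathbf x}$ has mean zero, the divergence integrates to $n-m$. Every facet lies in some hyperplane $x_i=0$, and by the coarea formula the outward flux through it is $\hat x_i(\mathbf y)\pi_i(0{+}|\mathbf y)$. Hence, for almost every $\mathbf y$,
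$$n-m\le\sum_i\hat x_i(\mathbf y)\,q_i(\mathbf y)/p(\mathbf y).$$
Averaging gives $n-m\le\sum_i\mathbb E\,\hat x_i(\mathbf y^{(i)})$. By (19) and the Cauchy–Schwarz inequality, the total error is at least $(n-m)^2/n$. The cases $m=0$ and $m=n$ are trivial, so $D(\delta)\ge(1-\delta)^2$.

*Equality.* The differences within a block of length $r$ determine the block up to its minimum. This minimum is independent of the differences and is exponential with rate $r$. Each coordinate therefore has error $1/r^2$.

*BAMP.* Let $\hat x(v)$ be the posterior mean in the scalar channel $v=\sqrt s\,x+z$. The argument for (19) gives $M_x(s)=\mathbb E\,\hat x(z)^2$. Integration by parts gives $\hat x(v)\pi(0{+}|v)=1-s\operatorname{Var}(x|v)$, and averaging gives $\mathbb E\,\hat x(z)=1-sM_x(s)$. As $\hat x$ is not constant,
$$M_x(s)>(1-sM_x(s))^2,\qquad0<s<\infty .$$
For $0<\delta<1$, every BAMP operating point lies on the curve $(sM_x(s),M_x(s))$. With its endpoints $(0,1)$ and $(1,0)$ this curve is compact, and elsewhere it lies strictly above the parabola $(1-\delta)^2$. The parabola is strictly convex, so the convex hull of the curve meets it only at those endpoints. ∎
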